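\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{times,microtype}
\usepackage[round]{natbib}
\usepackage{amssymb,amsmath,amsthm,enumitem}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\def\R{\mathbb{R}}
\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\def\one{\mathbf{1}}
\def\score{\mathcal{S}}
\def\quant{\mathrm{Quantile}}
\def\d{\mathsf{d}}

\title{Nearly Exact Conformal Prediction Under Covariate Shift,\\
Without Randomization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that the weighted conformal band of Tibshirani, Barber, Cand\`es and
Ramdas can be shrunk with no loss of validity. For any weighted exchangeable
data and any score function, we give a nonrandomized band that is always
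contained in theirs and has coverage at least $1-\alpha$. In the absence of
ties, it cannot be shrunk further, and its overcoverage is controlled by the
reciprocal of the effective sample size. Under covariate shift the bound is
$(1+\chi^2)/((1-\alpha)(n+1))$, where $\chi^2$ is the chi-squared divergence of
the shift. The original band can overcover by order $n^{-1/2}$ with $\chi^2$
bounded, and the new rate is optimal among nonrandomized methods that know the
likelihood ratio up to a constant. If the constant is known too, then a variant
overcovers by $O(1/n)$ under every absolutely continuous shift, with no moment
condition. For split conformal prediction with a continuously distributed
ratio, the overcoverage can be made smaller than any given power of $1/n$ in
polynomial time.
\end{abstract}

\section{Introduction}

Let $Z_i=(X_i,Y_i)\in\R^d\times\R$, $i=1,\ldots,n$ be training points, write
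$N=n+1$, and let $Z_N$ be a test point. For $\alpha\in(0,1)$, we seek a
prediction band $C$ such that
\begin{equation}
\label{eq:goal}
1-\alpha\le\P\{Y_N\in C(X_N)\}\le1-\alpha+\Delta,
\end{equation}
with $\Delta$ as small as possible. We call the coverage minus $(1-\alpha)$ the
{\it excess} of $C$. Throughout, a band is a measurable, nonrandomized function
of the unordered training data. (The order is withheld because it could serve
as a random seed.)

For exchangeable data without ties, conformal prediction \citep{vovk2005}
achieves \eqref{eq:goal} with $\Delta=1/N$ \citep{lei2018}. \citet[Theorem
2]{tbcr2019} extended the lower bound to weighted exchangeable data, by
assigning probabilities $p_1,\ldots,p_N$ to the $N$ points. They gave no upper
bound, and their Remark 5 identifies the obstacle: a weighted quantile can
overshoot its level by as much as $\max_ip_i$.

Our main result, Theorem \ref{thm:main}, removes this obstacle. Under the same
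assumptions, it gives a valid band that is contained in theirs for every data
set and, in the absence of ties, satisfies \eqref{eq:goal} with
$$
\Delta=\E\bigg[\quant\bigg(\alpha;\,\sum_{i=1}^Np_i\delta_{p_i}\bigg)\bigg]
\le\frac1{1-\alpha}\,\E\bigg[\sum_{i=1}^Np_i^2\bigg].
$$
Here $\delta_a$ is a point mass and $\quant(\beta;F)=\inf\{t:F((-\infty,t])\ge
\beta\}$. Thus the largest weight is replaced by a {\it lower} quantile of the
weights. With equal weights we recover $\Delta=1/N$.

The rest of this section reviews the weighted conformal band and the known
bounds on its excess. Section \ref{sec:shift} describes the new band and states
our results for covariate shift, including lower bounds. Section
\ref{sec:general} contains the general theorem and the proofs, and Section
\ref{sec:discuss} discusses what the improvement costs.

\subsection{Weighted conformal prediction}

The data are {\it weighted exchangeable}, with weight functions
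$w_1,\ldots,w_N\ge0$, if they have a density $h(z)g(z)$ with respect to a
$\sigma$-finite product measure $\mu^N$, where $h(z)=\prod_jw_j(z_j)$ and $g$
is symmetric. For a permutation $\sigma$, let
$z_\sigma=(z_{\sigma(1)},\ldots,z_{\sigma(N)})$, and let $z_{-i}$ be the
multiset of points other than $z_i$. Given a real-valued score function
$\score$, define
\begin{equation}
\label{eq:pv}
V_i(z)=\score(z_i,z_{-i}),\qquad
p_i(z)=\frac1{H(z)}\sum_{\sigma:\sigma(N)=i}h(z_\sigma),\qquad
H(z)=\sum_\sigma h(z_\sigma),
\end{equation}
with $p_i=1/N$ on the null event $H=0$. A family of functions $f_1,\ldots,f_N$
is {\it equivariant} if $f_i(z_\sigma)=f_{\sigma(i)}(z)$ for all $i,\sigma,z$.
Both $(V_i)$ and $(p_i)$ are equivariant. The following identity is the
calculation behind Lemma 3 of \citet{tbcr2019}.

\begin{lemma}
\label{lem:identity}
If $Z=(Z_1,\ldots,Z_N)$ is weighted exchangeable and $f_1,\ldots,f_N\ge0$ are
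equivariant, then $\E f_N(Z)=\E\sum_ip_i(Z)f_i(Z)$.
\end{lemma}

\begin{proof}
For any $F\ge0$, the symmetry of $g$ and $\mu^N$ gives
$$
\E F(Z)=\frac1{N!}\int\sum_\sigma F(z_\sigma)h(z_\sigma)\,g(z)\,\d\mu^N(z).
$$
The sum over $\sigma$ equals $H\sum_ip_if_i$ both when $F=f_N$ and when $F$ is
the symmetric function $\sum_ip_if_i$.
\end{proof}

The {\it rejection set} $R(z)$ of a band $C$ consists of the indices $i$ such
that $y_i\notin C(x_i)$ when $C$ is trained on $z_{-i}$. Its indicators are
equivariant. Writing $p(M)=\sum_{i\in M}p_i$, we obtain from Lemma
\ref{lem:identity} that
\begin{equation}
\label{eq:excess}
\P\{Y_N\in C(X_N)\}-(1-\alpha)=\E\big[\alpha-p(R)\big].
\end{equation}
So $\alpha$ is a budget to be spent on rejections, and the excess is the
expected amount left over.

\begin{theorem}[\citealt{tbcr2019}]
\label{thm:tbcr}
With $V_i$ and $p_i$ evaluated at $(Z_1,\ldots,Z_n,(x,y))$, let
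$$
\widehat C_\alpha(x)=\bigg\{y:V_N\le\quant\bigg(1-\alpha;\,
\sum_{i=1}^np_i\delta_{V_i}+p_N\delta_\infty\bigg)\bigg\}.
$$
For weighted exchangeable data, $\widehat C_\alpha$ has coverage at least
$1-\alpha$.
\end{theorem}

\begin{proof}
We have $y\notin\widehat C_\alpha(x)$ if and only if
$\sum_ip_i\one\{V_i<V_N\}\ge1-\alpha$. The rejection set is therefore
\begin{equation}
\label{eq:prefix}
\widehat R_\alpha=\Big\{i:\sum_jp_j\one\{V_j\ge V_i\}\le\alpha\Big\}.
\end{equation}
Looking at its member of lowest score shows that
$p(\widehat R_\alpha)\le\alpha$. Now apply \eqref{eq:excess}.
\end{proof}

\subsection{Earlier upper bounds}

Without ties, \eqref{eq:prefix} shows that $\widehat C_\alpha$ has excess at
most $\E\max_ip_i$. Under covariate shift, \citet{lei2021} bound the excess by
$O(n^{1/r-1})$ when the likelihood ratio has a finite $r$th moment. This is
$n^{-1/2}$ for a second moment, and does not reach $1/n$ for any finite $r$.
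The upper bounds for the related methods of \citet{barber2023} and
\citet{gibbs2025} also involve a largest weight. For a fixed shift with a
finite second moment, \citet{pournaderi2026b} uses the fact that the overshoot
is $o_P(n^{-1/2})$ to derive Gaussian limits for training-conditional coverage.
We show below that the worst-case rate $n^{-1/2}$ is sharp for
$\widehat C_\alpha$, so a better rate requires a different band.

It is well known that an auxiliary uniform random variable can make the
coverage exact; \citet{jin2023} and \citet{li2026}, for example, use this
smoothed version of the weighted method. Its output is not determined by the
data. Our results, like Theorem \ref{thm:tbcr}, concern nonrandomized bands.

\section{Covariate shift}
\label{sec:shift}

In this section the data are independent, with
\begin{equation}
\label{eq:shift}
Z_1,\ldots,Z_n\sim P=P_X\times P_{Y|X},\qquad Z_N\sim Q=Q_X\times P_{Y|X}.
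\end{equation}
Unless stated otherwise, $Q_X\ll P_X$ and $w=\d Q_X/\d P_X$. Such data are
weighted exchangeable (take $\mu=P$, $g\equiv1$ and $h(z)=w(x_N)$), and
\eqref{eq:pv} gives $p_i=w(X_i)/\sum_{j=1}^Nw(X_j)$.

\subsection{Skipping the points that do not fit}
\label{sec:skip}

The rule \eqref{eq:prefix} runs down the scores and stops at the first point
whose weight exceeds the remaining budget. We skip that point and carry on.

We describe this for general equivariant masses $u_1,\ldots,u_N\in[0,\infty]$.
For a candidate $(x,y)$, evaluate the scores and masses at
$(Z_1,\ldots,Z_n,(x,y))$, and proceed as follows.
\begin{enumerate}
\item List the indices $1,\ldots,N$ by decreasing score. Break ties by
  increasing mass, and put $N$ last among the indices that have the same score
  and mass as $N$.
\item Start with remainder $\alpha$ and go down the list. If the mass of the
  current index is at most the remainder, select the index and subtract its
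  mass. Otherwise, skip it.
\item Include $y$ in the prediction set at $x$ if and only if $N$ is not
  selected.
\end{enumerate}
Any ties left in Step 1 are between training points of equal mass, and do not
affect the outcome. We write $\check C_\alpha$ for the band obtained with
$u_i=p_i$. Like $\widehat C_\alpha$, it requires $w$ only up to a constant.

\begin{corollary}
\label{cor:shift}
Assume \eqref{eq:shift}. For any score function,
$\check C_\alpha(x)\subseteq\widehat C_\alpha(x)$ for all $x$, and
$\check C_\alpha$ has coverage at least $1-\alpha$. If $V_1,\ldots,V_N$ are
almost surely distinct, then for every $r\in(1,2]$,
$$
\P\{Y_N\in\check C_\alpha(X_N)\}\le
1-\alpha+\frac{\E_P[w(X)^r]}{(1-\alpha)(n+1)^{r-1}}.
$$
In particular, the excess is at most
$(1+\chi^2(Q_X\|P_X))/((1-\alpha)(n+1))$.
\end{corollary}

We deduce this from Theorem \ref{thm:main} in Section \ref{sec:cor_proof}.

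\begin{remark}
\label{rem:ties}
If ties can occur, then the upper bound holds after adding $\alpha$ times their
probability, since the unspent budget never exceeds $\alpha$.
\end{remark}

\begin{remark}
Step 2 is the familiar greedy rule for filling a knapsack. Choosing the
rejection region of a nonrandomized discrete test is known to be a problem of
this kind; see, e.g., \citet{ristl2018}. The monotonicity that makes our sets
intervals is the property used for greedy auctions by \citet{lehmann2002}. To
our knowledge, the resulting conformal band and the bounds on its coverage are
new.
\end{remark}

\subsection{The split version}
\label{sec:split}

Suppose that the score is $|y-\mu_0(x)|$ for a fixed function $\mu_0$. The
masses do not depend on $y$, and the remainder only decreases down the list.
Hence $\check C_\alpha(x)$ is an interval centered at $\mu_0(x)$. To find it,
run Step 2 on the sorted training residuals alone. The half-width is the
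residual at which the remainder first drops below $p_N$. The interval is $\R$
if $p_N>\alpha$, as for $\widehat C_\alpha$, and is empty if the remainder
never drops below $p_N$. After one sort, this takes $O(n)$ operations per test
point.

For example, let $\alpha=0.1$ and $N=89$. Suppose that the largest training
residual has weight $0.12$, and that all other points, including the test
point, have weight $0.01$. The half-width of $\widehat C_\alpha(x)$ is then the
largest residual, while that of $\check C_\alpha(x)$ is the eleventh largest.

\subsection{Removing the moment condition}

Now suppose that $w$ is known together with its normalization. Let
$\check C^*_\alpha$ be the band of Section \ref{sec:skip} with masses
$u_i=w(X_i)/N$. These are the masses in the importance sampling p-value of
\citet{harrison2012}, which leads to the band
$$
\widehat C^*_\alpha(x)=\Big\{y:\sum_{i=1}^Nu_i\one\{V_i\ge V_N\}>\alpha\Big\}.
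$$
For the next result we do not even need $Q_X\ll P_X$. In general, let $w$ be
the density of the absolutely continuous part of $Q_X$, and set $w=\infty$ on a
$P_X$-null set that carries the singular part.

\begin{theorem}
\label{thm:norm}
Assume \eqref{eq:shift}, with arbitrary $P_X,Q_X$. For any score function,
$\check C^*_\alpha\subseteq\widehat C^*_\alpha$, and $\check C^*_\alpha$ has
coverage at least $1-\alpha$. If $V_1,\ldots,V_N$ are almost surely distinct,
then for every $t<\infty$ such that $\beta:=Q_X\{w\le t\}>\alpha$,
$$
\P\{Y_N\in\check C^*_\alpha(X_N)\}\le
1-\alpha+\frac1{n+1}\bigg(t+\frac{\beta(t-\beta)}{4(\beta-\alpha)}\bigg).
$$
\end{theorem}

The band does not depend on $t$, and a suitable $t$ exists whenever
$Q_X\ll P_X$. The excess is therefore $O(1/n)$ under {\it every} absolutely
continuous shift. With no shift, $t=\beta=1$ gives exactly $1/(n+1)$. For
$\alpha<1/2$, taking $t$ to be the $2\alpha$-quantile $q_{2\alpha}$ of $w(X_N)$
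gives the bound $3q_{2\alpha}/(2(n+1))$, which does not involve the upper tail
of $w$.

\begin{remark}
The excess of $\widehat C_\alpha$ can decay arbitrarily slowly. Choose $K$ with
$K/(K+2)>\max\{\alpha,1-\alpha/2\}$. If $w(X_N)\ge Kn$ and
$\sum_{i\le n}w(X_i)\le2n$, then $N$ cannot be rejected and $p(R)<\alpha/2$. By
\eqref{eq:excess} and Markov's inequality, the excess is at least
$(\alpha/4)\,Q_X\{w\ge Kn\}$. The same holds for $\check C_\alpha$. In Theorem
\ref{thm:norm}, the normalization removes this term, and skipping removes the
dependence on the largest training weight.

For instance, let $P_X$ be standard Gaussian, and let $Q_X$ be its translate by
a vector of length $\sigma$. Then $\log w(X_N)$ is Gaussian with mean
$\sigma^2/2$ and variance $\sigma^2$. Let $\alpha<1/4$,
$n=\lceil e^{\sigma^2/2}\rceil$ and $\sigma\to\infty$. The excess of
$\widehat C_\alpha$ is at least $\alpha/8-o(1)$, while that of
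$\check C^*_\alpha$ is at most $\frac32e^{\sigma\Phi^{-1}(2\alpha)}\to0$.
\end{remark}

\subsection{Going below $1/n$}
\label{sec:menu}

Unequal weights can even help, because their subset sums can be much more
finely spaced than the multiples of $1/N$. Call a nonempty family of sets
$M\subseteq\{1,\ldots,N\}$, each with $u(M)\le\alpha$, a {\it menu}. Given a
menu, replace Step 2 by the following.
\begin{itemize}
\item[$2'$.] Go down the list. Select the current index if and only if some
  member of the menu contains it and agrees with all earlier decisions.
\end{itemize}
The selected set belongs to the menu. For the {\it full menu}, which consists
of all $M$ with $u(M)\le\alpha$, this is Step 2.

Take $u_i=w(X_i)/N$, fix $\epsilon>0$, and let $\bar u_i$ be $u_i$ rounded up
to a multiple of $\epsilon/(4N)$. The {\it $\epsilon$-menu} is
\begin{equation}
\label{eq:menu}
\{M:\alpha-\epsilon/2\le\bar u(M)\le\alpha\}
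\end{equation}
if this family is nonempty, and is the full menu otherwise. Denote the
resulting band by $\check C^\epsilon_\alpha$. Step $2'$ takes $O(N^2/\epsilon)$
operations: for each final segment of the list, tabulate which of the
$O(N/\epsilon)$ grid values in $[0,\alpha]$ are sums of its rounded masses.

\begin{theorem}
\label{thm:fine}
Assume \eqref{eq:shift}. The band $\check C^\epsilon_\alpha$ has coverage at
least $1-\alpha$. Suppose further that the score is a fixed function $s(x,y)$,
and that under $P$, the law of $s(X,Y)$ has no atoms and the law of $w(X)$ has
a Lebesgue density. Then there is a constant $K$, depending only on
$P,Q,s,\alpha$, such that the following hold whenever $\epsilon\le1/N$ and
$\eta:=K\log(1/\epsilon)/N\le\alpha$.
\begin{enumerate}[label=(\alph*)]
\item $\P\{Y_N\in\check C^\epsilon_\alpha(X_N)\}\le1-\alpha+\epsilon$.
\item With probability at least $1-\epsilon$, we have
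  $\check C^\epsilon_\alpha(x)\subseteq\widehat C^*_{\alpha-\eta}(x)$ for all
  $x$.
\item If $y\in\check C^\epsilon_\alpha(x)$ and $s(x,y')\le s(x,y)$, then
  $y'\in\check C^\epsilon_\alpha(x)$.
\end{enumerate}
\end{theorem}

Part (a) alone could hold for a useless band that returns either $\R$ or
$\emptyset$; part (b) guards against this. For any fixed $k\ge1$ and large $n$,
the choice $\epsilon=N^{-k}$ gives excess at most $N^{-k}$ in polynomial time,
with $\eta=O(\log n/n)$. Part (c) says that absolute residuals still produce
intervals.

\subsection{Lower bounds}

\begin{theorem}
\label{thm:lower}
Fix $\alpha\in(0,1)$ and $r\in(1,2]$. There is $c>0$ such that the following
hold for all large $n$.
\begin{enumerate}[label=(\alph*)]
\item There is a model \eqref{eq:shift} with $\E_P[w(X)^r]\le2$ in which the
  score $|y|$ has no ties and $\widehat C_\alpha$ has excess at least
  $c\,n^{-(r-1)/r}$.
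\item There is a function $w_0$ with the following property. Let $C$ be any
  band with coverage at least $1-\alpha$ in all models \eqref{eq:shift} with
  $w\propto w_0$. For any $\kappa\in(0,n^{r-1}]$ and $\delta>0$, there is such
  a model in which $\E_P[w(X)^r]\le1+\kappa$, the responses are distinct with
  probability at least $1-\delta$, and $C$ has excess at least
  $c\,\kappa\,n^{-(r-1)}$.
\item Let $C$ be any band with coverage at least $1-\alpha$ for all i.i.d.\
  data. For any $\delta>0$, there is an i.i.d.\ model in which the responses
  are distinct with probability at least $1-\delta$ and $C$ has excess at least
  $(\alpha N-\lfloor\alpha N\rfloor)/N-\delta$.
\end{enumerate}
\end{theorem}

By (a), Corollary \ref{cor:shift} multiplies the worst-case exponent of the
original band by $r$. By (b) and Remark \ref{rem:ties}, the corollary has the
optimal dependence on both $n$ and $\kappa\ge1$, and Theorem \ref{thm:norm}
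needs the normalization of $w$. By (c), the rate $1/n$ in Theorem
\ref{thm:norm} cannot be improved without some assumption on the weights, such
as the one in Theorem \ref{thm:fine}.

\section{Weighted exchangeability}
\label{sec:general}

We first record some deterministic facts about the selection step. We then
prove the general theorem, followed by the results of Section \ref{sec:shift}.

\subsection{Selection lemma}

Both of our menus depend on the masses alone, and commute with relabeling the
indices. Hence the procedure does not depend on the order of the training data,
and defines a band.

\begin{lemma}
\label{lem:select}
Use the full menu or the $\epsilon$-menu, and let $R$ be the rejection set of
the resulting band. Fix any list sorted by decreasing score and then by
increasing mass, and let $M$ be the set selected from it.
\begin{enumerate}[label=(\roman*)]
\item In any list, a selected index stays selected if it is moved earlier.
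\item $R\subseteq M$, so that $u(R)\le\alpha$. If the scores are distinct, then
  $R=M$.
\item If an initial segment of the list is contained in a member of the menu,
  then it is contained in $M$.
\item For the full menu, $u_i>\alpha-u(M)$ for every $i\notin M$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), the indices that precede $i$ after the move form an initial segment of
both lists, so they receive the same decisions. The set selected before the
move is a member of the menu that agrees with these decisions and contains $i$.
Hence $i$ is selected again.

For (ii), $i\in R$ means that $i$ is selected when it is moved to the last
position among the indices with its score and mass. By (i), it is then selected
in the given list. With distinct scores no move is needed.

Part (iii) follows by induction along the segment. For (iv), $u_i$ exceeded the
remainder when $i$ was reached, and the remainder never increases.
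\end{proof}

\subsection{A two-sided theorem}

Define $\check C_\alpha$ as in Section \ref{sec:skip}, now with the general
probabilities \eqref{eq:pv} as masses. Let
$$
\widehat n=\Big(\sum_{i=1}^Np_i^2\Big)^{-1}
$$
be the effective sample size of \citet{kish1965}. \citet{tbcr2019} use this
quantity, computed on the training points, as a heuristic in their experiments.

\begin{theorem}
\label{thm:main}
Let $Z_1,\ldots,Z_N$ be weighted exchangeable, with any weight functions. Take
any score function and any $\alpha\in(0,1)$.
\begin{enumerate}[label=(\alph*)]
\item For all training data and all $x$,
  $\check C_\alpha(x)\subseteq\widehat C_\alpha(x)$. Moreover,
  $\P\{Y_N\in\check C_\alpha(X_N)\}\ge1-\alpha$.
\item If $V_1,\ldots,V_N$ are almost surely distinct, then
$$
\P\{Y_N\in\check C_\alpha(X_N)\}
\le1-\alpha+\E\bigg[\quant\bigg(\alpha;\,\sum_{i=1}^Np_i\delta_{p_i}\bigg)\bigg]
\le1-\alpha+\frac{\E[1/\widehat n]}{1-\alpha}.
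$$
\item Under the same condition, for any $\gamma\in(0,1-\alpha)$, the band
  $\check C_\alpha\cup\widehat C_{\alpha+\gamma}$ lies between
  $\widehat C_{\alpha+\gamma}$ and $\widehat C_\alpha$, and its excess lies
  between $0$ and $\E[1/\widehat n]/\gamma$.
\item Let $C$ be a band that is always contained in $\check C_\alpha$ and has
  coverage at least $1-\alpha$ under every weighted exchangeable law with the
  given weight functions. Then $C$ and $\check C_\alpha$ have the same
  rejection set at every $z$ with distinct scores and $H(z)>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) If $y\notin\widehat C_\alpha(x)$, then by \eqref{eq:prefix} the initial
segment ending at $N$ has mass at most $\alpha$. By Lemma
\ref{lem:select}(iii), $N$ is selected, so $y\notin\check C_\alpha(x)$. The
coverage bound follows from Lemma \ref{lem:select}(ii) and \eqref{eq:excess}.

(b) With distinct scores, $R=M$. Let $\rho=\alpha-p(M)$ and
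$t=\quant(\alpha;\sum_ip_i\delta_{p_i})$. The indices with $p_i\le t$ have
total mass at least $\alpha$. If all of them are selected, then $\rho=0$. If
one is skipped, then $\rho<t$ by Lemma \ref{lem:select}(iv). So $\rho\le t$ in
both cases, and \eqref{eq:excess} gives the first bound. The indices with
$p_i<t$ have total mass less than $\alpha$, so
$$
\sum_ip_i^2\ge t\sum_ip_i\one\{p_i\ge t\}\ge t(1-\alpha).
$$
This gives the second bound.

(c) The inclusions and the lower bound follow from (a) and
$\widehat C_{\alpha+\gamma}\subseteq\widehat C_\alpha$. Let $A$ be the longest
initial segment with $p(A)\le\alpha+\gamma$. Since $\alpha+\gamma<1$, it is
followed by some index $k$. The union of the two bands has rejection set
$M\cap A$. Put $\rho=\alpha-p(M\cap A)$, which is the remainder at the end of
$A$. Every $i\in A\setminus M$ has $p_i>\rho$, and $p(A)+p_k>\alpha+\gamma$
gives
$$
p(A\setminus M)+p_k>\gamma+\rho.
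$$
Whether $p_k>\rho$ or $p_k\le\rho$, it follows that the indices with $p_i>\rho$
have total mass greater than $\gamma$. Thus $\sum_ip_i^2\ge\rho\gamma$, and we
apply \eqref{eq:excess}.

(d) Fix such a $z$. Its points are distinct, since their scores are. The law
that gives probability $h(z_\sigma)/H(z)$ to each $z_\sigma$ is weighted
exchangeable with the given weight functions, with $\mu$ the counting measure
on $\{z_1,\ldots,z_N\}$. By \eqref{eq:excess} for this law, the rejection set
$R'$ of $C$ at $z$ has $p(R')\le\alpha$. Also $R'\supseteq M$, because
$C\subseteq\check C_\alpha$. Lemma \ref{lem:select}(iv) now forces $R'=M$.
\end{proof}

\subsection{Proof of Corollary \ref{cor:shift}}
\label{sec:cor_proof}

By Theorem \ref{thm:main}, it suffices to bound $\E[1/\widehat n]$. Lemma
\ref{lem:identity} with $f_i=p_i$ shows that this equals $\E p_N$. Write
$a=r-1\in(0,1]$, $\omega=w(X_N)$ and $W=\sum_{i\le n}w(X_i)$. Then $\omega>0$
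almost surely, and $\omega$ is independent of $W$. For fixed $W$, the function
$\omega^a$ is increasing in $\omega$ and $(\omega+W)^{-a}$ is decreasing.
Chebyshev's association inequality and Jensen's inequality give
$$
\E p_N\le\E\big[\omega^a(\omega+W)^{-a}\big]
\le\E[\omega^a]\;\E\big[(\omega+W)^{-a}\big]
\le\E[\omega^a]\,\Big(\E\big[(\omega+W)^{-1}\big]\Big)^a.
$$
Here $\E[\omega^a]=\E_P[w(X)^r]$. Let $\E_0$ denote expectation when all $N$
points are i.i.d.\ from $P$. By a change of measure and symmetry, with $0/0=0$,
$$
\E\big[(\omega+W)^{-1}\big]=\E_0\bigg[\frac{w(X_N)}{\sum_{i=1}^Nw(X_i)}\bigg]
\le\frac1N.
$$
Hence $\E[1/\widehat n]\le\E_P[w(X)^r]/N^{r-1}$. \qed

\subsection{Proof of Theorem \ref{thm:norm}}

The inclusion follows from Lemma \ref{lem:select}(iii), as before. A point of
infinite mass is never selected, so the singular part of $Q$ causes no errors.
By a change of measure and equivariance,
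\begin{equation}
\label{eq:norm}
\P\{N\in R\}=\E_0\big[w(X_N)\one\{N\in R\}\big]=\E_0[u(R)].
\end{equation}
This is at most $\alpha$ by Lemma \ref{lem:select}(ii).

For the upper bound, let $T=\sum_iu_i\one\{w(X_i)\le t\}$. We claim that,
almost surely under $P^N$,
\begin{equation}
\label{eq:slack}
\alpha-u(R)\le t/N+(\alpha-T)_+.
\end{equation}
Suppose first that the scores are distinct. If some index with $w(X_i)\le t$ is
skipped, then the left side is less than $t/N$ by Lemma \ref{lem:select}(iv).
Otherwise $u(R)\ge T$. Next, the event $G$ that there is a tie is symmetric, so
$\E_0[\one_G\sum_iu_i]=\E_0[\one_Gw(X_N)]\le\P(G)=0$. Thus on $G$ all masses
vanish $P^N$-almost surely, and \eqref{eq:slack} holds with $T=0$.

Under $P^N$, $T$ has mean $\beta$ and variance at most $\beta(t-\beta)/N$. The
inequality $(v-a)_+\le v^2/(4a)$, with $v=\beta-T$ and $a=\beta-\alpha>0$,
gives
$$
\E_0(\alpha-T)_+\le\frac{\beta(t-\beta)}{4N(\beta-\alpha)}.
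$$
Combine this with \eqref{eq:norm} and \eqref{eq:slack}. \qed

\subsection{Proof of Theorem \ref{thm:fine}}

We need a version of the theorem of \citet{lueker1998} on random subset sums.
We include a proof, which follows his idea of tracking the measure of the set
of reachable targets.

\begin{lemma}
\label{lem:subset}
Let $D_1,D_2,\ldots$ be i.i.d., with a law that dominates $\lambda$ times
Lebesgue measure on $[-\ell,\ell]$, where $\lambda>0$ and $0<\ell\le1$. For
each $b>0$, there is $K_1$ such that for all $\delta\in(0,1/2]$ and
$k\ge K_1\log(1/\delta)$, the following holds with probability at least
$1-\delta$: every point of $[0,b]$ is within $\delta$ of a subset sum of
$D_1,\ldots,D_{2k}$.
\end{lemma}

\begin{proof}
Let $I=[0,\ell]$, $\delta'=\delta\ell/2$, $I_0=[0,\delta']$, and
$I_j=I_{j-1}\cup((I_{j-1}+D_j)\cap I)$. Every point of $I_j$ is within
$\delta'$ of a subset sum of $D_1,\ldots,D_j$. The Lebesgue measure $a_j$ of
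$I_j$ satisfies $a_{j-1}\le a_j\le2a_{j-1}$. Also, since
$v-I_{j-1}\subseteq[-\ell,\ell]$ for $v\in I$, integrating over
$v\in I\setminus I_{j-1}$ gives
$$
\E[a_j-a_{j-1}\mid D_1,\ldots,D_{j-1}]\ge\lambda a_{j-1}(\ell-a_{j-1}).
$$
Put $\psi_j=\ell/a_j-1\ge0$. Then
$\psi_{j-1}-\psi_j\ge\ell(a_j-a_{j-1})/(2a_{j-1}^2)$, and so
$\E\psi_j\le(1-\lambda\ell/2)\,\E\psi_{j-1}$. As $\psi_0\le2/\delta$, Markov's
inequality yields
$$
\P\{\ell-a_k\ge\delta'\}\le\P\{\psi_k\ge\delta/2\}
\le4\delta^{-2}e^{-\lambda\ell k/2}.
$$
If $\ell-a_k<\delta'$, then every point of $I$ is within $\delta'$ of $I_k$,
and hence within $\delta$ of a subset sum of $D_1,\ldots,D_k$.

Each of $D_{k+1},\ldots,D_{2k}$ lies in $[\ell/2,\ell]$ with probability at
least $\lambda\ell/2$. By Hoeffding's inequality, for large $k$, at least
$2b/\ell$ of them do so except with probability $e^{-c'k}$, where $c'>0$ is a
constant. In that case, every point of $[0,b]$ is a partial sum of these
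variables plus an element of $I$. For $K_1$ large, the two failure
probabilities add up to at most $\delta$.
\end{proof}

We turn to the theorem. The identity \eqref{eq:norm} holds for the
$\epsilon$-menu too, which gives validity. Raising the test score can only move
$N$ earlier in the list, and leaves the menu unchanged, so (c) follows from
Lemma \ref{lem:select}(i). For (a) and (b), we will find an event $G$,
depending only on the training data, with $\P(G)\ge1-\epsilon/4$ and the
following property:
\begin{equation}
\label{eq:complete}
\begin{gathered}
\text{on $G$, for every $(x,y)$, each initial segment $A$ with
$u(A)\le\alpha-\eta$}\\
\text{is contained in a set $M$ with
$\alpha-\epsilon/2\le u(M)\le\alpha-\epsilon/4$.}
\end{gathered}
\end{equation}
This is enough. Rounding adds at most $\epsilon/4$ to the mass of any set, so
such an $M$ belongs to \eqref{eq:menu}, and every member of \eqref{eq:menu} has
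mass at least $\alpha-3\epsilon/4$. Taking $A=\emptyset$ shows that
\eqref{eq:menu} is nonempty on $G$. There are no ties under $P^N$, so
\eqref{eq:norm} bounds the excess by $3\epsilon/4+\P(G^c)\le\epsilon$, proving
(a). If $y\notin\widehat C^*_{\alpha-\eta}(x)$, then the initial segment ending
at $N$ has mass at most $\alpha-\eta$. On $G$, Lemma \ref{lem:select}(iii)
shows that $N$ is selected, proving (b).

\paragraph{The event $G$.}
Choose $t_0$ with $\alpha<Q\{s>t_0\}<1$, which is possible since $s$ has no
atoms under $Q$. Then choose $b$ so that $Q\{s>t_0,w\le b\}>\alpha$ and
$P\{s\le t_0,w\le b\}>0$. Write $w(M)=\sum_{i\in M}w(X_i)$, and let
$$
U=\{i\le n:V_i>t_0,\ w(X_i)\le b\},\qquad
L=\{i\le n:V_i\le t_0,\ w(X_i)\le b\}.
$$
By Hoeffding's inequality, there are constants $c',n_0>0$ such that
$\P\{w(U)<\alpha N\}\le e^{-c'n}$ for $n\ge n_0$.

Call $j$ usable if $2j-1,2j\in L$. Set $D_j=w(X_{2j})-w(X_{2j-1})$ if $j$ is
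usable, and $D_j=0$ otherwise. On the event $\{s\le t_0,w\le b\}$, the variable
$w(X)$ has a nonzero subprobability density $f$. With $f_0=\min\{f,1\}$, the
law of $D_j$ dominates the measure with density
$v\mapsto\int f_0(a)f_0(a+v)\,\d a$. This function is continuous and is
positive at zero, so Lemma \ref{lem:subset} applies. Take $\delta=\epsilon/8$
and $k=\lceil K_1\log(8/\epsilon)\rceil$.

We have $\epsilon\le1/2$ and $N\ge N\eta=K\log(1/\epsilon)$. A large enough $K$
therefore ensures that
$$
n\ge\max\{n_0,4k\},\qquad e^{-c'n}\le\epsilon/8,\qquad N\eta\ge2kb+1.
$$
Let $G$ be the event that $w(U)\ge\alpha N$ and that the conclusion of Lemma
\ref{lem:subset} holds. Then $\P(G)\ge1-\epsilon/4$.

\paragraph{Proof of \eqref{eq:complete}.}
Let $B\le2kb$ be the sum of $w(X_{2j-1})$ over the usable $j\le2k$. By choosing
one point from each usable pair, we can realize $B$ plus any subset sum of
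$D_1,\ldots,D_{2k}$ as $w(L')$ for some $L'\subseteq L$.

Work on $G$, and let $A$ be an initial segment with $u(A)\le\alpha-\eta$. It is
disjoint from $L$, since otherwise it would contain all of $U$. Put
$\tau=N(\alpha-3\epsilon/8)$. Since $N\epsilon\le1$, we have
$w(A)\le\tau-B\le w(A\cup U)$. Adding points of $U$ to $A$ one at a time, we
reach a set $A'$ with $A\subseteq A'\subseteq A\cup U$ and
$\tau-B-w(A')\in[0,b]$. By the definition of $G$, there is $L'\subseteq L$ with
$|w(A')+w(L')-\tau|\le\epsilon/8$. The sets $A'$ and $L'$ are disjoint, so
$M=A'\cup L'$ has $|u(M)-(\alpha-3\epsilon/8)|\le\epsilon/8$, as required. \qed

\subsection{Proof of Theorem \ref{thm:lower}}

In (a) and (b), the covariate takes two values $x_0,x_1$. We set
$P_X\{x_1\}=\pi$ and take $w\propto w_0$, where $w_0(x_0)=1$ and
$w_0(x_1)=m\ge1$. The normalizing constant $1-\pi+\pi m$ is at least one, so
\begin{equation}
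\label{eq:two}
Q_X\{x_1\}=\frac{\pi m}{1-\pi+\pi m},\qquad\E_P[w(X)^r]\le1+\pi m^r.
\end{equation}
Parts (b) and (c) use Ramsey's theorem to reduce an arbitrary band to one based
on ranks, a device familiar from the study of decision trees \citep{moran1985}.
The theorem says that if the $N$-element sets of positive integers are colored
with finitely many colors, then some infinite set has all of its $N$-element
subsets of the same color.

\paragraph{Part (a).}
Take $\pi=1/n$ and $m=n^{1/r}$, so that $\E_P[w(X)^r]\le2$. Let $Y$ be uniform
on $[0,1]$ given $x_0$, and uniform on $[1-\alpha,1-\alpha+1/n]$ given $x_1$.
With probability tending to $1/e$, exactly one training covariate equals $x_1$
and the test covariate equals $x_0$. Condition on this event, and on the
response $y^*$ at $x_1$. The number $J$ of the other $n$ responses that exceed
$y^*$ is binomial, with mean within $1$ of $\alpha n$. As $m\ge\sqrt n$, the
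central limit theorem shows that
$$
|J-\alpha n|\le\min\{\alpha,1-\alpha\}\,m/2
$$
with probability bounded away from zero. In that case
$\alpha m/2\le\alpha(n+m)-J<m$. Hence \eqref{eq:prefix} consists of exactly
these $J$ points, and
$$
\alpha-p(\widehat R_\alpha)=\frac{\alpha(n+m)-J}{n+m}\ge\frac{\alpha m}{4n}.
$$
The left side is always nonnegative, so \eqref{eq:excess} gives the claim.

\paragraph{Part (b).}
Choose $K\ge8/\alpha$ with $(1-K^{-1/2})^2>\alpha$, and let $m=Kn$. Color a set
of positive integers $y_1<\cdots<y_N$ according to whether $y_N\in C(x_1)$ when
$C$ is trained on $\{(x_0,y_i)\}_{i\le n}$. Take an infinite monochromatic set
and a large integer $k$. Let $Y$ be uniform on the first $k$ elements of this
set given $x_0$, and uniform on the next $k$ elements given $x_1$. Whatever the
covariates, two of the responses coincide with probability at most $N^2/k$.

Suppose that the color were ``not covered'', and take $\pi=1/(n\sqrt K)$. All
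training covariates equal $x_0$ with probability at least $1-K^{-1/2}$, and
$Q_X\{x_1\}\ge1-K^{-1/2}$. The miscoverage would be at least
$(1-K^{-1/2})^2(1-N^2/k)$, which exceeds $\alpha$ for large $k$. So the color
is ``covered''.

Validity at $\pi=0$ shows that the miscoverage is at most $\alpha$ given that
all $N$ covariates equal $x_0$. Now take $\pi=\kappa m^{-r}$, and put
$\theta=\pi m\le1$. By \eqref{eq:two}, $\E_P[w(X)^r]\le1+\kappa$ and
$Q_X\{x_1\}\ge\theta/2$. Some training covariate equals $x_1$ with probability
at most $n\pi=\theta/K$. The miscoverage is therefore at most
$$
\frac\theta K+\Big(1-\frac\theta2\Big)\alpha+\frac{N^2}k
\le\alpha-\frac{\alpha\theta}4
$$
for large $k$. Since $\theta=\kappa(Kn)^{1-r}$, the claim follows.

\paragraph{Part (c).}
Keep the covariate constant, and color each $N$-element set of positive
integers by the size of the rejection set of $C$ on these responses. Take an
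infinite monochromatic set, with color $j$, and let $Y$ be uniform on its first
$k$ elements. By Lemma \ref{lem:identity}, the miscoverage is within $N^2/k$ of
$j/N$. Validity for all $k$ gives $j\le\lfloor\alpha N\rfloor$, and taking $k$
large proves the claim. \qed

\section{Discussion}
\label{sec:discuss}

The weighted conformal band overcovers when a heavy point blocks the rest of
the error budget. Skipping such points gives a smaller band under the same
assumptions, and restores the two-sided guarantee of ordinary conformal
prediction, with the effective sample size in place of $n+1$. We close with
three limitations.

\paragraph{Nesting across levels.}
The bands $\check C_\alpha$ need not be nested in $\alpha$. This is
unavoidable. Consider the law in the proof of Theorem \ref{thm:main}(d), and
any nested family of valid bands. Let $\alpha_0$ be the infimum of the levels
at which a heaviest point is rejected, or $1$ if there are none. At every level
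below $\alpha_0$, the rejected mass is at most $\alpha_0-\max_ip_i$. The
supremum of the excess over levels is therefore at least $\max_ip_i$. So the
obstacle described by \citet{tbcr2019} does apply to every nested family.

\paragraph{Conditional coverage.}
All of our coverage guarantees are marginal. The recovered budget is spent on
test points of small weight, whose intervals can become much shorter, or even
empty. Theorem \ref{thm:main}(c) limits this effect: its band contains
$\widehat C_{\alpha+\gamma}$ at every $x$, and keeps the rates of Corollary
\ref{cor:shift} for fixed $\gamma$. We claim no improvement in the fluctuations
of coverage given the training data. For threshold rules, these have lower
bounds of order $\sqrt{(1+\chi^2)/n}$ \citep{pournaderi2026a,isaev2026}.

\paragraph{Computation.}
Given the sorted scores and the probabilities $p_i$, the band $\check C_\alpha$
needs one pass through the list. Outside of special cases such as covariate
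shift, computing the $p_i$ is as hard as it is for $\widehat C_\alpha$. The
band in Theorem \ref{thm:fine} takes time polynomial in $n$ and $1/\epsilon$,
and we do not know whether its guarantees can be obtained in nearly linear
time.

\begin{thebibliography}{99}

\bibitem[Barber et~al.(2023)]{barber2023}
R.~F. Barber, E.~J. Cand\`es, A.~Ramdas, and R.~J. Tibshirani.
Conformal prediction beyond exchangeability.
{\it Annals of Statistics}, 51(2), 2023.

\bibitem[Gibbs et~al.(2025)]{gibbs2025}
I.~Gibbs, J.~J. Cherian, and E.~J. Cand\`es.
Conformal prediction with conditional guarantees.
{\it Journal of the Royal Statistical Society: Series B}, 87, 2025.

\bibitem[Harrison(2012)]{harrison2012}
M.~T. Harrison.
Conservative hypothesis tests and confidence intervals using importance
sampling. {\it Biometrika}, 99(1), 2012.

\bibitem[Isaev et~al.(2026)]{isaev2026}
R.~Isaev, A.~Conrad, D.~Belomestny, E.~Moulines, and S.~Samsonov.
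Conformalized quantile regression and minimax limits of fixed-score calibration
under known covariate shift. arXiv:2609.24929, 2026.

\bibitem[Jin and Cand\`es(2023)]{jin2023}
Y.~Jin and E.~J. Cand\`es.
Model-free selective inference under covariate shift via weighted conformal
p-values. arXiv:2307.09291, 2023.

\bibitem[Kish(1965)]{kish1965}
L.~Kish. {\it Survey Sampling}. Wiley, 1965.

\bibitem[Lehmann et~al.(2002)]{lehmann2002}
D.~Lehmann, L.~I. O'Callaghan, and Y.~Shoham.
Truth revelation in approximately efficient combinatorial auctions.
{\it Journal of the ACM}, 49(5), 2002.

\bibitem[Lei et~al.(2018)]{lei2018}
J.~Lei, M.~G'Sell, A.~Rinaldo, R.~J. Tibshirani, and L.~Wasserman.
Distribution-free predictive inference for regression.
{\it Journal of the American Statistical Association}, 113(523), 2018.

\bibitem[Lei and Cand\`es(2021)]{lei2021}
L.~Lei and E.~J. Cand\`es.
Conformal inference of counterfactuals and individual treatment effects.
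{\it Journal of the Royal Statistical Society: Series B}, 83(5), 2021.

\bibitem[Li(2026)]{li2026}
Z.~Li. Finite-sample optimal conformal prediction sets under covariate shift.
arXiv:2610.37866, 2026.

\bibitem[Lueker(1998)]{lueker1998}
G.~S. Lueker.
Exponentially small bounds on the expected optimum of the partition and subset
sum problems. {\it Random Structures \& Algorithms}, 12(1), 1998.

\bibitem[Moran et~al.(1985)]{moran1985}
S.~Moran, M.~Snir, and U.~Manber.
Applications of Ramsey's theorem to decision tree complexity.
{\it Journal of the ACM}, 32(4), 1985.

\bibitem[Pournaderi(2026a)]{pournaderi2026a}
M.~Pournaderi.
Sharp training-conditional coverage for conformal prediction under covariate
shift. arXiv:2609.33456, 2026.

\bibitem[Pournaderi(2026b)]{pournaderi2026b}
M.~Pournaderi.
Weighted conformal prediction under covariate shift: process limits, estimated
weights and efficiency. arXiv:2611.20052, 2026.

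\bibitem[Ristl et~al.(2018)]{ristl2018}
R.~Ristl, D.~Xi, E.~Glimm, and M.~Posch.
Optimal exact tests for multiple binary endpoints.
{\it Computational Statistics \& Data Analysis}, 122, 2018.

\bibitem[Tibshirani et~al.(2019)]{tbcr2019}
R.~J. Tibshirani, R.~F. Barber, E.~J. Cand\`es, and A.~Ramdas.
Conformal prediction under covariate shift. arXiv:1904.06019, 2019.

\bibitem[Vovk et~al.(2005)]{vovk2005}
V.~Vovk, A.~Gammerman, and G.~Shafer.
{\it Algorithmic Learning in a Random World}. Springer, 2005.

\end{thebibliography}

\end{document}
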